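# Convex Lyapunov Functions at Local Minimizers of Subanalytic Functions, and Convergence of Gradient Flows and Smoothing Networks under Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—A convex gradient flow still converges when an integrable error is added, because the distance to a minimizer is a Lipschitz Lyapunov function. For nonconvex objectives, Łojasiewicz's method requires the error to decay at a prescribed rate. We remove this requirement at local minimizers. Near every local minimizer $x^*$ of a locally Lipschitz subanalytic function $f$, we construct a convex $C^1$ function $V$ with a strict minimum at $x^*$ such that $\langle\nabla V(x),v\rangle=\Delta\log(1/\Delta)+O(\Delta)$ for all $v\in\partial f(x)$, where $\Delta=f(x)-f(x^*)$. Hence a subgradient trajectory with an integrable error converges whenever it accumulates at a local minimizer. The same holds for the projected smoothing network on a bounded box, provided that the smoothing is locally Lipschitz and subanalytic, the schedule $\mu$ is nonincreasing with $\mu\log(3+1/\mu)$ integrable, and the error is integrable against $\log(2+t)$. Discrete versions are also proved. Local minimality cannot be dropped: for an explicit polynomial in three variables, an arbitrarily small integrable error makes a bounded trajectory accumulate on a whole segment. This cannot happen for analytic functions of two variables.**

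***Index Terms*—projected neural network, integrable error, Lyapunov function, subanalytic function, smoothing method, convergence analysis.**

## I. Introduction

Continuous models for sparse optimization usually have the form

$$\min\ f(x)\quad\text{s.t.}\quad x\in\mathcal X=\{x\in\mathbb R^n: b\le x\le u\},\tag{1}$$

where $f$ is Lipschitz but neither smooth nor convex, and the bounds may be infinite. For a convex loss with a capped-$\ell_1$ penalty, Li, Qin and Bian [1] replace $f$ by a smoothing function $F(\cdot,\mu)$ and solve (1) with the network

$$\dot x=-x+P_{\mathcal X}\big[x-\nabla_xF(x,\mu(t))\big].\tag{2}$$

They show that its accumulation points are critical, have a common support, and are local minimizers apart from a borderline case. They do not establish convergence of the trajectory.

Such networks are meant to run on circuits, and a circuit computes its vector field with errors. The useful question is therefore whether the disturbed trajectory settles at one point. Its basic case concerns

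$$\dot x=-\nabla f(x)+e(t),\qquad \int_0^\infty\|e(t)\|\,dt<\infty.\tag{3}$$

The case $f=0$ shows that no weaker condition on the size $\|e\|$ can suffice. For convex $f$ with a minimizer, integrability is enough [2], and summability plays the same role for algorithms [3].

Without convexity, convergence is usually derived from the gradient inequality of Łojasiewicz and its extensions [4]–[6]. This inequality also shows that local minimizers of analytic functions are stable when $e=0$ [7]. Its Lyapunov function $(f-f(x^*))^{1-\theta}$ is in general not Lipschitz, so a small error can raise it by much more than the size of the error. Accordingly, Huang and Takáč [8] and Chill and Jendoubi [9] work under the condition

$$\int_t^\infty\|e\|^2\,ds=O(t^{-1-\delta})\quad\text{for some }\delta>0,$$

which is strictly stronger than integrability at infinity. The discrete framework in [10] likewise strengthens summability, and [11] locates the accumulation points of inexact subgradient methods. Whole-sequence convergence was recently proved for particular variable smoothing algorithms [12], [13], with counterexamples in [14]. Lai and Song [15] proved it for the subgradient method with steps of order $1/k$. To our knowledge, neither convergence in (3) nor stability of nonisolated local minimizers under such errors has been decided, even for polynomials.

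This paper makes three contributions.

First, we prove an Euler identity with a logarithmic factor for all locally Lipschitz subanalytic functions (Theorem 3.1). The vector field in the identity is the gradient of a convex function. At a local minimizer, this function takes over the role that the squared distance plays in convex optimization.

Second, we deduce that every local minimizer of such a function is stable under integrable errors, a property called integral stability [16], and that a disturbed trajectory which accumulates there converges (Theorem 4.1). Nothing is assumed about isolation, growth or the Łojasiewicz exponent. Theorems 4.2 and 4.3 treat network (2), the subgradient method and gradient descent. For the network and the subgradient method, the summability conditions carry logarithmic factors.

Third, we show that convergence in (3) can fail at degenerate saddles of a polynomial, and that three is the least dimension in which it can fail for analytic functions (Theorem 4.4).

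Several earlier ideas enter the proofs. Extending vector fields one stratum at a time comes from the Lipschitz stratifications of Mostowski and Parusiński [17], [18], which are also used in [15]. Those fields need not be gradients, so they do not provide Lyapunov functions. Approximate Euler relations for the radial field, valid on certain regions, appear in [19]. Our polynomial is modeled on the family that Henry and Parusiński used to exhibit moduli of bi-Lipschitz equivalence [20].

Section II collects the tools. Section III presents the Lyapunov function and the disturbed models, and Section IV states the convergence results. Examples and conclusions follow in Sections V and VI. All proofs are in Section VII.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $\mathbb B$ is the closed unit ball. $P_{\mathcal X}$ and $N_{\mathcal X}$ are the projection and the outward normal cone. For a scalar or vector $v$ and for $s>0$, put

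$$\mathcal L(v)=v\log\frac1{\|v\|},\qquad \omega(s)=s\log\Big(3+\frac1s\Big),$$

with $\mathcal L(0)=0$ and $\omega(0)=0$. The function $\omega$ is increasing and concave, and $\omega(s)\ge s$. On bounded sets, $\|\mathcal L(v)-\mathcal L(v')\|\le C\omega(\|v-v'\|)$.

## II. Preliminary Results

### A. Definitions and properties

We write $\partial g$ for the Clarke subdifferential. It is the convex hull of the limits of gradients taken outside any fixed null set. For a function $F(x,\mu)$, each element of the partial subdifferential $\partial_xF$ is the $x$-component of an element of $\partial F$ [21, Theorem 2.5.1 and Proposition 2.3.16].

Analytic and semialgebraic functions are subanalytic. The restriction of a continuous subanalytic function to a compact ball is globally subanalytic. Globally subanalytic sets form an o-minimal structure with analytic cell decomposition, and $\dim(\overline S\setminus S)<\dim S$ for each nonempty such set $S$ [22].

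Solutions of differential equations and inclusions are locally absolutely continuous curves on $[0,\infty)$ that satisfy them almost everywhere.

### B. Preparation and extension

*Proposition 2.1 (preparation [18], [23]; see also [24]):* Let finitely many globally subanalytic functions be given on a set $S\subset\mathbb R^k\times\mathbb R$. Then $S$ has a finite partition into analytic cells. A cell with base $Q\subset\mathbb R^k$ is either the graph of an analytic function $\theta$ on $Q$, or is open in $Q\times\mathbb R$. In the second case there is an analytic function $\theta$ on $Q$, whose graph misses the cell, such that each given function equals

$$m_0\,U(m_1,\dots,m_s),\qquad m_j(y,t)=c_j(y)\,|t-\theta(y)|^{q_j},\quad q_j\in\mathbb Q,\tag{4}$$

on the cell. Here $(m_1,\dots,m_s)$ is bounded, and $U$ is analytic and nowhere zero near the closure of its image. The cells and the functions $\theta,c_j$ are globally subanalytic.

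*Proposition 2.2 ([25, Chapter VI]):* Let $Y\subset\mathbb R^d$ be nonempty and compact.

(i) Suppose that $\zeta:Y\to\mathbb R^d$ satisfies

$$\|\zeta(p)-\zeta(q)\|\le C\|p-q\|,\qquad |\langle\zeta(p),q-p\rangle|\le C\|p-q\|^2\quad(p,q\in Y).\tag{5}$$

Then there is a function $\phi$ on $\mathbb R^d$ with Lipschitz gradient, smooth off $Y$, such that $\phi=0$ and $\nabla\phi=\zeta$ on $Y$.

(ii) Let $\rho=\operatorname{dist}(\cdot,Y)$. Off $Y$ there is a smooth function $\tilde\rho$ with $\rho/C\le\tilde\rho\le C\rho$, $\|\nabla\tilde\rho\|\le C$ and $\|\nabla^2\tilde\rho\|\le C/\rho$.

## III. Lyapunov Function and Disturbed Network

### A. A logarithmic Euler identity

The field $X(z)=(\mathcal L(z_1),\dots,\mathcal L(z_d))$ is a gradient. Every monomial $g=\prod_i|z_i|^{q_i}$ satisfies $\langle X,\nabla g\rangle=\mathcal L(g)$ off the coordinate hyperplanes, whatever its exponents. Our main theorem extends this identity to subanalytic functions.

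***Theorem 3.1:*** Let $g_1,\dots,g_m:\mathbb R^d\to\mathbb R$ be locally Lipschitz and subanalytic, and let $z^*\in\mathbb R^d$. There exist an open ball $B$ centered at $z^*$, a constant $C$ and a convex function $V\in C^1(B)$ such that, for all $z,z'\in B$:

(i) $\big|V(z)-\tfrac12\|z-z^*\|^2\log(1/\|z-z^*\|)\big|\le C\|z-z^*\|^2$;

(ii) $\|\nabla V(z)-\nabla V(z')\|\le C\omega(\|z-z'\|)$;

(iii) for every $j$ and every $v\in\partial g_j(z)$,

$$\big|\langle\nabla V(z),v\rangle-\mathcal L(g_j(z))\big|\le C|g_j(z)|.\tag{6}$$

Where $g_j$ is small, $\mathcal L(g_j)$ dominates the error in (6). Thus $\langle\nabla V,v\rangle$ has the sign of $g_j$ there.

### B. Neural network model

From now on, $F:\mathbb R^n\times[0,1]\to\mathbb R$ is locally Lipschitz and subanalytic, and $F(\cdot,0)=f$. The choice $F(x,\mu)=f(x)$ is allowed. We consider the projected subgradient flow

$$\dot x\in-\partial_xF(x,\mu(t))-N_{\mathcal X}(x)+e(t),\qquad x(t)\in\mathcal X,\tag{7}$$

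which contains (3), and the disturbed form of network (2),

$$\dot x=-x+P_{\mathcal X}\big[x-\nabla_xF(x,\mu(t))+e(t)\big],\qquad x(0)\in\mathcal X.\tag{8}$$

The error $e$ and the schedule $\mu:[0,\infty)\to[0,1]$ are measurable. Neither is assumed subanalytic.

*Proposition 3.1:* Let $x^*$ be a local minimizer of (1), and put $\Delta(x)=f(x)-f(x^*)$. There exist an open ball $B$ centered at $x^*$, with $\Delta\ge0$ on $B\cap\mathcal X$, a constant $C$ and a convex function $W\in C^1(B)$ such that:

(i) $W(x^*)=0$, $W(x)\ge\|x-x^*\|^2$, and $\nabla W$ has modulus of continuity $C\omega$;

(ii) for $x\in B\cap\mathcal X$, $\mu\in[0,1]$ and $v\in\partial_xF(x,\mu)$,

$$\langle\nabla W(x),v\rangle\ge\tfrac12\omega(\Delta(x))-C\omega(\mu);\tag{9}$$

(iii) $|\partial_iW(x)|\le C\omega(|x_i-\beta|)$ for each finite $\beta\in\{b_i,u_i\}$. In particular, $\nabla W(x)$ is orthogonal to $N_{\mathcal X}(x)$.

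## IV. Convergence Analysis

We begin with flow (7).

***Theorem 4.1:*** Let $x^*$ be a local minimizer of (1), and put

$$J=\int_0^\infty\big(\|e(t)\|+\omega(\mu(t))\big)\,dt.$$

(i) If $J<\infty$ and a solution of (7) has $x^*$ as an accumulation point, then it converges to $x^*$.

(ii) For every $\varepsilon>0$ there is $\delta>0$, independent of $e$ and $\mu$, with the following property. Every solution of (7) with $\|x(0)-x^*\|+J<\delta$ stays within distance $\varepsilon$ of $x^*$ and converges to a local minimizer with value $f(x^*)$.

Network (8) slows down near the faces of the box. In our proof this costs a logarithm when $x^*$ lies on a face.

***Theorem 4.2:*** Suppose that $\mathcal X$ is bounded and that $F(\cdot,\mu)$ is $C^1$ for $\mu>0$. Let $\mu(\cdot)$ be positive, nonincreasing and locally absolutely continuous, with $\int_0^\infty\omega(\mu)\,dt<\infty$. Suppose that a solution of (8) accumulates at a local minimizer $x^*$ of (1). If

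$$\int_0^\infty\|e(t)\|\log(2+t)\,dt<\infty,$$

then $x(t)\to x^*$. If $x^*\in\operatorname{int}\mathcal X$, integrability of $e$ suffices.

The same Lyapunov function applies to iterations.

***Theorem 4.3:*** Let $(x_k)$ accumulate at a local minimizer $x^*$ of (1). Then $x_k\to x^*$ in each of the following cases.

(i) $x_{k+1}=P_{\mathcal X}(x_k-\alpha_kv_k+e_k)$, where $v_k\in\partial_xF(x_k,\mu_k)$, $\alpha_k>0$, $\mu_k\in[0,1]$ and

$$\sum_k\big(\alpha_k\omega(\alpha_k)+\alpha_k\omega(\mu_k)+\|e_k\|\big)<\infty.$$

(ii) $\mathcal X=\mathbb R^n$, $\nabla f$ is $L$-Lipschitz near $x^*$, and $x_{k+1}=x_k-h\nabla f(x_k)+e_k$, where $0<h<2/L$ and $\sum_k\|e_k\|<\infty$.

Case (i) includes the subgradient method with $\alpha_k=k^{-\gamma}$ for every $\gamma>1/2$. This range of steps is wider than that of [15], whose result is not restricted to local minimizers.

Our last result concerns other critical points.

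***Theorem 4.4:*** (i) Let

$$f(x_1,x_2,x_3)=x_2^3-3x_1^6x_2+x_1^9x_3.\tag{10}$$

For every $\delta>0$ there is a piecewise continuous error with

$$e(t)\to0,\qquad\int_0^\infty\|e\|\,dt<\delta,\qquad\int_t^\infty\|e\|\,ds=O(t^{-1/9}),$$

for which (3) has a bounded solution whose accumulation set is $\{(0,0,s):|s|\le1\}$. For every $h>0$, this segment is also the accumulation set of a bounded gradient descent sequence with step $h$ and summable errors.

(ii) If $f$ is analytic on $\mathbb R^2$, every bounded solution of (3) converges.

The solution in (i) also solves (8) on a large box, with $F(x,\mu)=f(x)$. Local minimality is therefore needed in Theorems 4.1(i), 4.2 and 4.3(ii).

## V. Examples

*Example 5.1:* The squared distance cannot replace $V$. For $f=(x_2-x_1^2)^2$,

$$\langle x,\nabla f\rangle=2(x_2-x_1^2)(x_2-2x_1^2),$$

which is negative at points arbitrarily close to the minimizer $0$. The weighted field $(x_1,2x_2)$ repairs this, because it is tangent to the parabola of minimizers. If the minimizers also include the curve $x_2=x_1^3$, no fixed positive weights give a field tangent to both curves. The field $(\mathcal L(x_1),\mathcal L(x_2))$ is tangent to every curve $x_2=x_1^k$.

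*Example 5.2:* Let

$$f(x)=l(x)+\lambda\sum_i\min\{|x_i|/\nu,1\},\qquad l(x)=\|Ax-y\|_1,$$

on a bounded box. The smoothing functions in [1, (11) and (13)] are semialgebraic and jointly Lipschitz in $(x,\mu)$. So Theorem 4.2 applies to the schedules $(1+t)^{-\sigma}$ with $\sigma>1$ and $\exp(-\sigma t)$ with $\sigma>0$. Near a point with no coordinate of modulus $\nu$, the function $f$ is convex, so a critical point of this kind is a local minimizer. One such accumulation point therefore forces convergence, under any error allowed in Theorem 4.2.

Theorem 4.2 itself does not require $l$ to be convex. It also applies at every local minimizer when $l$ is the phase retrieval loss $\sum_j|\langle a_j,x\rangle^2-y_j|$, smoothed in the same way, or the loss $\log(1+\|Ax-y\|^2)$ used in [1, Example 5.3].

## VI. Conclusions

Local minimizers of locally Lipschitz subanalytic functions have convex Lyapunov functions, so convergence to them survives integrable errors. At degenerate saddles of polynomials, such errors can keep a trajectory moving forever.

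We have not determined whether the logarithms in the conditions on the schedule, the step sizes and the error in (8) can be removed. The proof relies on subanalytic preparation and does not cover arbitrary o-minimal structures.

## VII. Appendix

Constants $C$ and $O(\cdot)$ may change from line to line. They never depend on the points under consideration.

### A. Proof of Theorem 3.1

Let $D=z^*+\mathbb B$. In Steps 1–3, all sets and functions that are partitioned or marked are globally subanalytic. We write $d_\xi$ for differentiation along a tangent vector $\xi$.

**Step 1: Admissible vectors.** A *marking* of a set is a finite partition into analytic submanifolds, called pieces, together with a finite family $\mathcal G_S$ of positive analytic functions on each piece $S$. For $y\in S$, $a\in\{0,1\}$ and $K>0$, define

$$\mathcal A_K^a(y)=\Big\{\xi\in T_yS:\ \Big|d_\xi\log g-a\log\frac1{g(y)}\Big|\le K\ \text{ for all }g\in\mathcal G_S\Big\}.$$

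The set $\mathcal A_K^0(y)=K\mathcal A_1^0(y)$ is a symmetric convex polyhedron, and $\mathcal A_K^a+\mathcal A_{K'}^0\subset\mathcal A_{K+K'}^a$.

A marking *refines* another if each new piece lies in an old one and inherits the restrictions of its functions. Refinement can only shrink the sets $\mathcal A^a_K(y)$.

A function $g$ is *marked* if, on each piece of its domain, either $g=0$, or $g$ is analytic and $|g|\in\mathcal G_S$. In that case

$$|d_\xi g-a\mathcal L(g)|\le K|g|\qquad(\xi\in\mathcal A_K^a).\tag{11}$$

By cell decomposition, finitely many markings have a common refinement. It can be chosen so that finitely many given sets are unions of pieces and finitely many given functions are marked.

**Step 2: Transport of admissible vectors.**

*Lemma 7.1:* Let $M\subset\mathbb R^d$ carry a marking, and let $Y\subset\mathbb R^d$. There are a marking of $Y$ and a constant $C$ such that, for $y\in Y$, $x\in M$, $a\in\{0,1\}$ and $K\ge1$,

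$$\mathcal A_K^a(y)+a\mathcal L(x-y)\subset\mathcal A_{CK}^a(x)+CK\|x-y\|\,\mathbb B.\tag{12}$$

*Proof.* We first show that for any marking of $Y\times\mathbb R^k$ there is a marking of $Y$ with the following lifting property: for every $(y,t)$, each $\xi\in\mathcal A_K^a(y)$ extends to a vector $(\xi,\tau)\in\mathcal A_{CK}^a(y,t)$. By induction on $k$, it suffices to treat $k=1$.

Apply Proposition 2.1 to each piece and its functions. Mark $Y$ so that the base of each cell is a union of pieces, with the following further requirements.

For a cell that is the graph of $\theta$, mark the functions $g(y,\theta(y))$ and take $\tau=d_\xi\theta$.

For any other cell, mark all the coefficients $c_j$ in (4) and take

$$\tau=d_\xi\theta+a\mathcal L(t-\theta(y)).$$

Then $(\xi,\tau)$ is tangent to the cell, and each $m_j$ satisfies (11) along it. The bounded functions $m_1,\dots,m_s$ therefore have derivatives $O(K)$. So $\log|U(m_1,\dots,m_s)|$ and its derivative are both $O(K)$. Combining this with (11) for $m_0$ proves the lifting property.

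Now mark $Y\times\mathbb R^d$ so that $Y\times S$ is a union of pieces for each piece $S$ of $M$. Require also that the functions $g(x)$, $g\in\mathcal G_S$, and the coordinates $w_j$ of $w=x-y$ be marked. A lift $(\xi,\tau)$ at $(y,x)$ then satisfies $\tau\in\mathcal A_{CK}^a(x)$ and

$$|\tau_j-\xi_j-a\mathcal L(w_j)|\le CK|w_j|.$$

Since $|w_j|\log(\|w\|/|w_j|)\le\|w\|$, this gives (12). ∎

**Step 3: A filtration of $D$.**

*Lemma 7.2:* Every marking of $D$ having $\{z^*\}$ as a piece has a refinement with the following structure. There are compact unions of pieces

$$Y_0\subset\dots\subset Y_N=D,$$

where $Y_0$ is finite, $z^*\in Y_0$ and $\dim Y_{N-1}<d$. For each $i\ge1$, the set $M=Y_i\setminus Y_{i-1}$ and the function $\rho=\operatorname{dist}(\cdot,Y_{i-1})$ satisfy:

- (P1) $M$ is the graph of an analytic map with bounded derivative over an open subset $\Omega$ of a coordinate subspace. Its pieces are open in $M$. If $p\in M$ lies over $p'$, then $\rho(p)\le C\operatorname{dist}(p',\partial\Omega)$.
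- (P2) Let $\Pi_p$ be the orthogonal projector onto $T_pM$. For each piece $S\subset M$, the family $\mathcal G_S$ contains $2+\Pi_{jl}$ for every entry $\Pi_{jl}$. Every $g\in\mathcal G_S$ satisfies $\|d\log g\|\le C/\rho$.
- (P3) Inclusion (12) holds for $y\in Y_{i-1}$ and $x\in M$.

*Proof.* We remove sets from $D$ successively and number them in reverse order. Suppose that the remaining compact set has dimension $k\ge1$. Up to a set of smaller dimension, it is a finite disjoint union of analytic graphs of bounded slope over open subsets of coordinate $k$-planes. To see this, split its smooth part according to a largest minor of the tangent plane, and apply cell decomposition with the corresponding coordinates first. For $k=d$, use the single graph $\operatorname{int}D$. Fix these graphs and treat them in turn.

Let $Y^+$ be the current compact set and $\Gamma$ the next graph. Delete from $\Gamma$ a relatively closed set of dimension less than $k$, so that the rest is open in $Y^+$ and meets each current piece in a relatively open set. Add the functions $2+\Pi_{jl}$ to the families of these pieces.

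View the functions of these families in the base coordinates. Apply Proposition 2.1 with each coordinate in turn as $t$. On open cells, (4) gives

$$|\partial_t\log g|\le C/|t-\theta|.$$

Delete from the base the closures of all nonopen cells and of all graphs of the functions $\theta$. Call the remaining open set $\Omega$, and let $M$ be the part of $\Gamma$ over it. Then $\|d\log g\|\le C/\operatorname{dist}(p',\partial\Omega)$.

The set $Y=Y^+\setminus M$ is compact and contains $\overline M\setminus M$. Lift to $M$ a shortest segment from $p'$ to $\partial\Omega$. The lift ends at a point of $Y$, so $\operatorname{dist}(p,Y)\le C\operatorname{dist}(p',\partial\Omega)$. This proves (P1) and (P2). Keep the marking of $M$ fixed from now on, and refine that of $Y$ by Lemma 7.1. This gives (P3), which later refinements preserve.

After the finitely many graphs have been treated, the dimension has dropped. The process therefore ends with a finite set. The piece $\{z^*\}$ is never removed. ∎

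We record two geometric consequences, writing $\Pi^\perp=I-\Pi$. By (P2), $\|d\Pi\|\le C/\rho$. By (P1), there is $c\in(0,1)$ such that points $p,q\in M$ with $\|p-q\|\le c\rho(p)$ are joined in $M$ by a curve of length at most $C\|p-q\|$, on which $\rho\ge\rho(p)/2$. Integrating along this curve gives

$$\|\Pi_p^\perp(q-p)\|\le C\|p-q\|^2/\rho(p).\tag{13}$$

Next, put $r=\operatorname{dist}(\cdot,Y_i)$. Consider the tube $\mathcal T=\{r<c_1\rho\}$, where $c_1\le1/3$ is small. It is bounded. The points of $Y_i$ nearest to $x\in\mathcal T$ lie in $M$. Two such points $p,q$ satisfy $\|p-q\|^2=2\langle x-p,q-p\rangle$, so they coincide by (13). By the implicit function theorem, the nearest point $p=p(x)$ is smooth in $x$, with derivative $\Pi_p+O(r/\rho)$. Hence on $\mathcal T$,

$$\nabla(r^2/2)=x-p,\qquad\nabla^2(r^2/2)=\Pi_p^\perp+O(r/\rho).\tag{14}$$

**Step 4: Construction of the potential.** Apply Lemma 7.2 to a marking in which $g_1,\dots,g_m$ are marked. For $0\le i<N$, we construct $V_i\in C^1(\mathbb R^d)$, smooth off $Y_i$, such that the following hold for some $K\ge1$.

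- (H1) $\nabla V_i(y)\in\mathcal A_K^1(y)$ for every $y\in Y_i$.
- (H2) For $x\in D\setminus Y_i$ and $s=\operatorname{dist}(x,Y_i)$, there is $y\in Y_i$ with $\|x-y\|\le Ks$ and

$$\begin{aligned}\nabla V_i(x)&\in\mathcal A_K^1(y)+\mathcal L(x-y)+Ks\,\mathbb B,\\ s\big(\nabla^2V_i(x)-\log(1/s)I\big)\mathbb B&\subset\mathcal A_K^0(y)+Ks\,\mathbb B.\end{aligned}$$

Choose $V_0$ smooth off $Y_0$ and equal to $\frac12\|x-y\|^2\log(1/\|x-y\|)$ near each $y\in Y_0$. For large $K$ we have $0\in\mathcal A_K^1(y)$ at these finitely many points, and both properties hold.

Suppose that $V_{i-1}$ has been constructed, and let $M,\rho,r,\mathcal T$ be as in Step 3.

*Estimates on $M$.* Let $p\in M$. Properties (H2) and (P3) give

$$\nabla V_{i-1}(p)\in\mathcal A_C^1(p)+C\rho(p)\mathbb B.\tag{15}$$

If $x\in D$ and $\|x-p\|\le\rho(p)/2$, then $\rho(x)$ is comparable to $\rho(p)$, and the point $y$ supplied by (H2) is within $C\rho(p)$ of $p$. Thus (P3) with $a=0$ gives

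$$\rho(p)\Big(\nabla^2V_{i-1}(x)-\log\frac1{\rho(p)}I\Big)\mathbb B\subset\mathcal A_C^0(p)+C\rho(p)\mathbb B.\tag{16}$$

By (P2),

$$T_pM\cap\rho(p)\mathbb B\subset\mathcal A_C^0(p).\tag{17}$$

Split $\nabla V_{i-1}(p)=\xi(p)+\zeta(p)$ into its tangent and normal parts. From (15) and (17),

$$\xi(p)\in\mathcal A_C^1(p),\qquad\|\zeta(p)\|\le C\rho(p).\tag{18}$$

For a unit vector $w\in T_pM$, differentiating $\zeta=\Pi^\perp\nabla V_{i-1}$ gives

$$d_w\zeta=\Pi^\perp\nabla^2V_{i-1}\,w-(d_w\Pi)\zeta-(d_w\Pi)\xi.$$

The first term is bounded by (16), because $\Pi^\perp$ annihilates both $w$ and $\mathcal A_C^0(p)$. The second is bounded by (18) and $\|d\Pi\|\le C/\rho$. For the third, symmetry of the second fundamental form gives $(d_w\Pi)\xi=(d_\xi\Pi)w$. This is bounded by (11), since $\xi\in\mathcal A^1_C(p)$ and the marked functions $2+\Pi_{jl}$ take values in $[1,3]$. Therefore

$$\|d\zeta\|\le C\quad\text{on }M.\tag{19}$$

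*Removing the normal part.* Set $\zeta=0$ on $Y_{i-1}$. We check (5) on $Y_i$. If $\|p-q\|<c\rho(p)$, both points lie in $M$, and (5) follows from (13), (18) and (19). Otherwise $\rho(p)$ and $\rho(q)$ are $O(\|p-q\|)$, and (18) suffices.

Proposition 2.2(i) now gives a function $\phi$ with Lipschitz gradient, smooth off $Y_i$, with $\phi=0$ and $\nabla\phi=\zeta$ on $Y_i$. In particular,

$$|\phi|\le C\rho^2,\qquad\|\nabla\phi\|\le C\rho.$$

*Adjusting the normal curvature.* Let $\tilde\rho$ be the regularized distance to $Y_{i-1}$ from Proposition 2.2(ii). Choose a smooth function $\chi\ge0$ on $(0,\infty)$ that equals $\log(1/s)$ near $0$ and vanishes for $s\ge c_2$, where $c_2\tilde\rho\le c_1\rho/2$. Define

$$\psi=\tfrac12r^2\chi(r/\tilde\rho)\ \text{ on }\mathcal T\setminus M,\qquad\psi=0\ \text{ elsewhere}.$$

On $\mathcal T\setminus M$, the factor $\chi(r/\tilde\rho)$ equals $\log(\rho/r)+O(1)$. Its gradient is $O(1/r)$ and its Hessian is $O(1/r^2)$. By (14),

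$$\nabla\psi=(x-p)\log\frac\rho r+O(r),\qquad\nabla^2\psi=\log\frac\rho r\;\Pi_p^\perp+O(1).\tag{20}$$

So $\psi$ is $C^1$, smooth off $Y_i$, and has zero gradient on $Y_i$. Also $0\le\psi\le C\rho^2$. Put

$$V_i=V_{i-1}-\phi+\psi.$$

*Verification of (H1) and (H2).* The gradient is unchanged on $Y_{i-1}$ and equals $\xi$ on $M$. Thus (H1) follows from (18).

Let $x\in D\setminus Y_i$ lie outside $\mathcal T$. Then $r$ is comparable to $\rho$. The gradient has changed by $O(\rho)$ and the Hessian by $O(1)$. So (H2) holds with the previous point $y$ and a larger $K$.

Let $x\in D\setminus Y_i$ lie in $\mathcal T$, and take $y=p=p(x)$. The segment $[p,x]$ lies in $D$, and $r\le\rho(p)/2$. The right side of (16) is closed and convex, so integration along the segment gives

$$\nabla V_{i-1}(x)\in\nabla V_{i-1}(p)+(x-p)\log\frac1{\rho(p)}+\mathcal A_C^0(p)+Cr\,\mathbb B.$$

Add $-\nabla\phi(x)=-\zeta(p)+O(r)$ and the first formula in (20). We obtain

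$$\nabla V_i(x)\in\xi(p)+\mathcal A_C^0(p)+\mathcal L(x-p)+Cr\,\mathbb B,$$

which gives the first part of (H2). For the second part, (20) yields

$$r\Big(\nabla^2V_i-\log\frac1rI\Big)=r\Big(\nabla^2V_{i-1}-\log\frac1{\rho(p)}I\Big)-r\log\frac{\rho(p)}r\,\Pi_p+O(r).$$

By (16), the first term on the right maps $\mathbb B$ into $\mathcal A_C^0(p)+Cr\mathbb B$. The second maps $\mathbb B$ into $\mathcal A_C^0(p)$ by (17), because $r\log(\rho(p)/r)\le\rho(p)$. This completes the induction.

**Step 5: Conclusion.** Put $V=V_{N-1}$.

Since $z^*\in Y_0$, every correction $\phi$ or $\psi$ is $O(\|z-z^*\|^2)$. This proves (i).

For (ii), each $\nabla\phi$ is Lipschitz. Each $\psi$ satisfies

$$\|\nabla\psi\|\le C\omega(r),\qquad\|\nabla^2\psi\|\le C\log(3+1/r).$$

Let $\delta=\|z-z'\|$. If $r(z)\le2\delta$, apply the first bound at both points. Otherwise $r\ge\delta$ on the segment between them, and we integrate the second bound. In both cases the gradients differ by at most $C\omega(\delta)$. The same argument applies to $V_0$.

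For (iii), the set $M=D\setminus Y_{N-1}$ is open and has full measure in $D$. The derivation of (18) applies to it as well, and gives $\nabla V(z)\in\mathcal A_C^1(z)$ on $M$. By (11), inequality (6) holds there with $v=\nabla g_j(z)$. Since $\nabla V$ and $g_j$ are continuous, it passes to limits and convex combinations, and hence to all of $\partial g_j$.

Finally, all the corrections have Hessians bounded below, by (20). Thus, near $z^*$ and off $Y_{N-1}$,

$$\nabla^2V(z)\succeq\big(\log(1/\|z-z^*\|)-C\big)I.$$

In a small ball, the $C^1$ function $V$ is therefore convex on every segment that meets $Y_{N-1}$ in finitely many points. Such segments are dense, so $V$ is convex in that ball. ∎

### B. Proof of Proposition 3.1

Extend $F$ to $\mu\in\mathbb R$ by projecting $\mu$ onto $[0,1]$. Apply Theorem 3.1 at $(x^*,0)$ to the functions $F-f(x^*)$, $\mu$, and $x_i-\beta$ for the finite bounds $\beta\in\{b_i,u_i\}$. Put $W=V(\cdot,0)$. Then (i) holds on a small ball, and (iii) follows from (6).

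Let $\mu$ be small, and extend $v$ to $(v,\sigma)\in\partial F(x,\mu)$. This vector is bounded. Theorem 3.1 gives

$$|\partial_\mu V(x,\mu)|\le C\omega(\mu),\qquad\|\nabla_xV(x,\mu)-\nabla W(x)\|\le C\omega(\mu).$$

Also $F(x,\mu)-f(x^*)=\Delta(x)+O(\mu)$. Hence (6) yields

$$\langle\nabla W(x),v\rangle\ge\mathcal L(\Delta)-C\Delta-C\omega(\mu).$$

On a smaller ball, $\mathcal L(\Delta)-C\Delta\ge\omega(\Delta)/2$, which proves (9) for small $\mu$. For $\mu$ bounded away from zero, (9) holds after enlarging $C$. ∎

### C. Proof of Theorem 4.1

While $x(t)\in B$, Proposition 3.1 gives

$$\frac d{dt}W(x(t))\le-\tfrac12\omega(\Delta(x(t)))+C\big(\|e(t)\|+\omega(\mu(t))\big).\tag{21}$$

Let $\varepsilon$ be smaller than the radius of $B$. Suppose that $x(t_0)\in B$ and

$$W(x(t_0))+C\int_{t_0}^\infty\big(\|e\|+\omega(\mu)\big)\,dt<\varepsilon^2.\tag{22}$$

Since $W\ge\|x-x^*\|^2$, the trajectory cannot reach distance $\varepsilon$ from $x^*$ after time $t_0$. Under the hypotheses of (i), such a time $t_0$ exists for every $\varepsilon$. This proves (i).

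In (ii), condition (22) holds at $t_0=0$ when $\delta$ is small. Integrating (21) gives $\int_0^\infty\omega(\Delta)\,dt<\infty$. So some accumulation point $\bar x\in B\cap\mathcal X$ has $\Delta(\bar x)=0$. It is a local minimizer, and (i) applied to $\bar x$ gives convergence. ∎

### D. Proof of Theorem 4.2

By variation of constants, $x(t)$ is an average of points of $\mathcal X$. Hence $x(t)\in\mathcal X$ and $\|\dot x\|\le\operatorname{diam}\mathcal X$. With $v=\nabla_xF(x,\mu)$, write

$$\dot x=-v+e-\eta,\qquad\eta\in N_{\mathcal X}(x+\dot x),\qquad\|\eta\|\le\|v-e\|.$$

If $\eta_i\ne0$, then $x_i+\dot x_i\in\{b_i,u_i\}$ and $\eta_i\dot x_i\ge0$. While $x\in B$, Proposition 3.1(iii) therefore gives

$$|\langle\nabla W,\eta\rangle|\le C\sum_i|\eta_i|\,\omega(|\dot x_i|).\tag{23}$$

For $s\ge3$ and $q\ge0$ we have $\omega(q)\le3q\log s+\omega(s^{-2})$, as one sees by comparing $q$ with $s^{-2}$. So, for a constant $C_1$,

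$$\dot W\le-\tfrac12\omega(\Delta)+C_1\langle\eta,\dot x\rangle\log s+C\big(\omega(\mu)+\|e\|+\omega(s^{-2})\big).$$

Let $L$ be a Lipschitz constant of $F$ on $B\times[0,1]$, and put $H=F(x,\mu)+L\mu-f(x^*)$. Then $0\le H\le\Delta+2L\mu$. Since $\mu$ is nonincreasing,

$$\dot H\le\langle v,\dot x\rangle\le-\langle\eta,\dot x\rangle+C\|e\|.$$

Take $s=T+t-t_0$ with $T\ge\max\{3,2C_1\}$. Then $C_1\Delta/s\le\omega(\Delta)/2$, and so

$$\frac d{dt}\big(W+C_1H\log s\big)\le C\big(\omega(\mu)+\|e\|\log s+\omega(s^{-2})\big).\tag{24}$$

Given a small $\varepsilon>0$, first fix $T$ so large that the last term contributes less than $\varepsilon^2/2$ over $[t_0,\infty)$. The hypotheses imply $\mu(t)\to0$, and we have $\log s\le\log T+\log(1+t)$. We can therefore choose a large $t_0$, with $x(t_0)$ near $x^*$, such that the initial value and the remaining integrals in (24) total less than $\varepsilon^2/2$. As in Section VII-C, $\|x(t)-x^*\|<\varepsilon$ for all $t\ge t_0$.

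If $x^*$ is interior, shrink $B$ so that its closure lies in $\operatorname{int}\mathcal X$. Then $|\dot x_i|$ is bounded below whenever $\eta_i\ne0$. The right side of (23) is at most $C_1\langle\eta,\dot x\rangle$, and the same argument works with $W+C_1H$. ∎

### E. Proof of Theorem 4.3

In each case we find a continuous function $U\ge\|x-x^*\|^2$ with $U(x^*)=0$, and a summable sequence $\beta_k\ge0$, such that

$$U(x_{k+1})\le U(x_k)+\beta_k$$

whenever $k$ is large and $x_k$ lies in a fixed small neighborhood of $x^*$. Convergence then follows by induction from a late iterate near $x^*$, as in (22).

(i) Write $x_{k+1}-x_k=-\alpha_kv_k+e_k-\eta_k$ with $\eta_k\in N_{\mathcal X}(x_{k+1})$. Both this increment and $\eta_k$ are $O(\delta_k)$, where $\delta_k=\max\{\alpha_k,\|e_k\|\}\to0$. Since $\eta_k$ is orthogonal to $\nabla W(x_{k+1})$, the modulus of continuity of $\nabla W$ gives

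$$W(x_{k+1})\le W(x_k)-\alpha_k\langle\nabla W(x_k),v_k\rangle+C\|e_k\|+C\delta_k\omega(\delta_k).$$

By (9), we can take $U=W$.

(ii) For $x$ near $x^*$, put $x^+=x-h\nabla f(x)$, $\delta=\|x^+-x\|$, $\Delta=\Delta(x)$ and $\Delta^+=\Delta(x^+)$. The descent lemma gives

$$0\le\Delta^+\le\Delta-(1/h-L/2)\delta^2,$$

and (9) gives

$$W(x^+)\le W(x)-\tfrac h2\omega(\Delta)+C\delta\omega(\delta).$$

If $\delta\le\Delta$, the negative term absorbs the last one, because $\Delta$ is small. If $\delta>\Delta$, then $\Delta>0$. Since $\omega$ is concave and $\omega'(s)\ge\frac12\log(3+1/s)$ for small $s$,

$$C\delta\omega(\delta)\le C\delta^2\log(3+1/\Delta)\le K\big(\omega(\Delta)-\omega(\Delta^+)\big)$$

for a constant $K$. In both cases, $U=W+K\omega(\Delta)$ satisfies $U(x^+)\le U(x)$.

The descent inequality also gives $\|\nabla f\|\le C\sqrt\Delta$. So $\omega(\Delta)$, and hence $U$, is Lipschitz near $x^*$. Therefore $U(x_{k+1})\le U(x_k)+C\|e_k\|$. ∎

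### F. Proof of Theorem 4.4

(i) We prescribe a curve and define $e=\dot x+\nabla f(x)$. On the region

$$R_\varepsilon=\{|x_1|\le2\varepsilon,\ |x_2|\le8\varepsilon^3,\ |x_3|\le1\},$$

we have $\|\nabla f\|=O(\varepsilon^6)$ and $\|\nabla^2f\|=O(\varepsilon^3)$. On the two surfaces $x_2=\sigma x_1^3$, $\sigma=\pm1$, the derivative $\partial_2f$ vanishes.

A *phase* of sign $\sigma$ moves on the corresponding surface according to

$$\dot x_1=-\partial_1f=9x_1^8(2\sigma-x_3),\qquad\dot x_3=-\partial_3f=-x_1^9.$$

While $|x_3|\le1$, the factor $2\sigma-x_3$ has sign $\sigma$ and modulus in $[1,3]$. A positive phase takes $x_1$ from $\varepsilon$ to $2\varepsilon$, and a negative phase takes it back. A complete phase lasts at most $\varepsilon^{-7}$. It lowers $x_3$ by at least $\varepsilon^2/27$, because $|dx_3/dx_1|\ge\varepsilon/27$. Its error is $(0,\dot x_2,0)$, whose norm has integral at most $7\varepsilon^3$.

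Between phases, hold $x_1$ and $x_3$ fixed and move $x_2$ linearly to $-x_2$ in unit time. This costs $O(\varepsilon^3)$.

A *stage* starts at $(\varepsilon,\varepsilon^3,1)$ and alternates phases until $x_3=-1$. It has $O(\varepsilon^{-2})$ phases. Its total error is therefore $O(\varepsilon)$, its duration is $O(\varepsilon^{-9})$, and its length is $O(\varepsilon^{-1})$. The isometry $(x_1,x_2,x_3)\mapsto(-x_1,x_2,-x_3)$ preserves $f$ and turns this stage into one that raises $x_3$ from $-1$ to $1$.

Alternate the two kinds of stages with $\varepsilon_j=2^{-j}$, $j\ge j_0$. Join consecutive stages by a segment in $R_{\varepsilon_j}$, traversed in unit time at cost $O(\varepsilon_j)$. Then $e(t)\to0$, and the total error is $O(2^{-j_0})$, which is less than $\delta$ for large $j_0$. A time $t$ in stage $j$ or the following segment satisfies $t\le C2^{9j}$, and the remaining error is $O(2^{-j})=O(t^{-1/9})$. Finally, $x_1$ and $x_2$ tend to zero while $x_3$ crosses $[-1,1]$ in every stage. This gives the stated accumulation set.

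For gradient descent, sample the curve at the times $kh$ and define

$$e_k=x((k+1)h)-x(kh)+h\nabla f(x(kh)).$$

Then

$$\sum_k\|e_k\|\le\int_0^\infty\|e\|\,dt+h\int_0^\infty\|\nabla^2f(x)\|\,\|\dot x\|\,dt.$$

Stage $j$ and the following segment contribute $O(\varepsilon_j^2)$ to the last integral, so the sum is finite. Since $\dot x\to0$, sampling preserves the accumulation set.

(ii) The claim is clear if $f$ is constant, so suppose it is not. From $\frac d{dt}f(x)=-\|\nabla f\|^2+\langle\nabla f,e\rangle$ we get $\int_0^\infty\|\nabla f(x)\|^2dt<\infty$. The trajectory is uniformly continuous, so $\nabla f(x(t))\to0$. Its accumulation set is thus a compact connected set of critical points.

Suppose this set is not a single point. Then it is uncountable. Near all but countably many critical points, the critical set is an analytic arc $\{s=0\}$ with $\nabla s\ne0$, and $f=\text{const}+s^kw$ with $w$ analytic and nowhere zero. Choose an accumulation point $p$ of this kind. Near $p$,

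$$\nabla f=s^{k-1}X,\qquad X=kw\nabla s+s\nabla w,$$

and $X$ is transversal to the arc. The flow-box theorem gives a smooth function $G$, injective on the arc, with $\langle\nabla G,X\rangle=0$.

Take a small closed disc about $p$ in which all this holds and which omits another accumulation point. Inside it, $|\frac d{dt}G(x)|\le C\|e\|$. At arbitrarily late times, the trajectory travels inside the disc from points tending to $p$ to the boundary circle. The exit points accumulate at a critical point $q\ne p$ with $G(q)=G(p)$. This contradicts the injectivity of $G$ on the arc. ∎
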